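# How Many Leaders Does Prescribed Performance Consensus Need? Sharp Worst-Case Bounds for Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many leaders are needed for consensus with prescribed performance when the followers run only the first-order protocol. The network is a connected, undirected, unweighted graph with $n$ agents and bounded degree, and the initial relative positions of neighbours are at most one in magnitude. We select $k$ leaders, in expected polynomial time, for which a linear law keeps all these relative positions inside an exponentially decaying bound of initial width of order
$$\min\Big\{n/k,\ \sqrt{(n/k)\ln(ek)}\Big\}.$$
The decay rate is of order $k/(n\delta)$, where $\delta$ is the diameter. Each leader uses the relative positions of its neighbours and its own offset from the meeting point. This width is optimal up to a constant in the worst case over graphs, even against arbitrary leader placements and centralized, unbounded inputs. For trees the optimal worst-case order is $\sqrt{n/k}$. We also bound the effect of follower disturbances and, within an explicit range, the cost of faster decay.

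## I. INTRODUCTION

The first-order consensus protocol [14] brings a connected group of agents to agreement, but the distance between two neighbours can grow considerably along the way. This matters when sensing or communication has a limited range. Prescribed performance control (PPC) [1] confines errors to a shrinking region, and it applies to consensus when every agent receives an additional input [11].

We consider the leader-follower setting, in which only some agents have such an input. One line of research in this setting concerns controllability [17]. Another relates the choice of leaders to noise variance [15] or to the asymptotic convergence rate [16]. Neither criterion measures the largest transient error on an edge. Closer to our question, Gustavi et al. [9] gave sufficient conditions, involving the ratio of leaders to followers, for preserving connectivity during rendezvous in complete graphs and certain incomplete ones.

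Chen and Dimarogonas [3] posed the problem of enforcing performance bounds on all edges through the leaders alone. They obtained a sufficient condition for trees, studied chains and stars, and proposed graphs with cycles and leader selection as further problems. Their later work treats formations [4] and topological conditions under which their PPC law succeeds [5]. In these conditions the initial errors may lie arbitrarily close to the performance bound, which is very restrictive. On a tree, for instance, no edge between followers may touch more than two other such edges [5, Lemma 1].

A designer can, however, leave a margin between the initial errors and the bound. The practical question is then how many leaders a given margin and decay rate require, and where to place them. Write $r=n/k$ for the number of agents per leader. For graphs of bounded degree, our contributions are as follows.

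i) Every connected graph has $k$ leaders for which a margin of order $\min\{r,\sqrt{r\ln(ek)}\}$ suffices, at a decay rate of order $1/(r\delta)$. For all $n$ and $k$, some graph with at most $n$ vertices requires a margin of this order, whatever the placement, the control and the rate.

ii) On trees the corresponding order is $\sqrt r$. Thus, for a fixed large margin $\rho_0$ and $n\to\infty$, the worst-case fraction of leaders is of order $1/\rho_0$ on general graphs and $1/\rho_0^2$ on trees.

iii) For rates $l$ up to order $1/(r\min\{r,\delta\})$, gathering at a prescribed point at distance $Z$ costs an additional margin of order $rlZ$. For $k\le n/2$, this term is necessary on every graph.

The placement comes from a connection with social choice. We regard random walks as voters who rank the agents in order of first visit. An approximately stable committee in the sense of Jiang, Munagala and Wang [10] is then a leader set that can move the followers without overloading any edge.

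Section II gives preliminaries and states the problem. Section III contains the results and proofs, Section IV gives analytical examples, and Section V concludes.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Graph Theory

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a simple, connected, undirected graph with $n\ge2$ vertices, degrees at most $\Delta$ and diameter $\delta$. The neighbour set of $i$ is $\mathcal N_i$, the incidence matrix is $D$, and the Laplacian is $L=DD^T$. The coordinate vectors are $e_i$.

Let $S\subseteq\mathcal V$ be nonempty, let $F=\mathcal V\setminus S$, and let $L_F$ be the principal submatrix of $L$ indexed by $F$. Put
$$P_t=e^{-tL_F},\qquad K=L_F^{-1}.$$
Vectors and matrices indexed by $F$ are extended by zero on $S$.

Let $W_t$ be the random walk that crosses each incident edge at rate one, and let $T_A$ be its hitting time of $A$. We use the following standard facts; see [13, Ch. 2] for the electrical ones.

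- The matrices $P_t$ and $K$ are symmetric and entrywise nonnegative.
- For $i\in F$, $(P_t)_{yi}=\mathbb P_y(W_t=i,\ T_S>t)$ and $K_{yi}=\mathbb P_y(T_i<T_S)K_{ii}$.
- The potential of a unit electrical current is largest at the source, smallest at the sink, and changes by at most one along each edge.

**Definition 1.** The *harmonic influence* [19] of $i\in F$ is
$$H_i=\sum_{y\in\mathcal V}\mathbb P_y(T_i<T_S)=\frac{(K\mathbf 1)_i}{K_{ii}}.\tag{1}$$
We write $H(S)=\max_{i\in F}H_i$ and set $H(\mathcal V)=1$.

### B. System Description

The agents in $S$ are leaders and those in $F$ are followers. Their positions $x_i\in\mathbb R$ satisfy
$$
\begin{aligned}
\dot x_i&=\sum_{j\in\mathcal N_i}(x_j-x_i)+w_i, && i\in F,\\
\dot x_i&=\sum_{j\in\mathcal N_i}(x_j-x_i)+u_i, && i\in S.
\end{aligned}\tag{2}
$$
The inputs $u_i$ are locally integrable. The disturbances are measurable, with $|w_i(t)|\le\bar w$. Unless disturbances are mentioned, $w=0$, which is the model of [3]. The vector of relative positions is $\bar x=D^Tx$.

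### C. Prescribed Performance

We use a common performance function on all edges,
$$\rho(t)=(\rho_0-\rho_\infty)e^{-lt}+\rho_\infty,\qquad l>0,\quad 0\le\rho_\infty<\rho_0.\tag{3}$$
Note that $\rho(t)\ge\rho_0e^{-lt}$. Lengths are normalized so that $\|\bar x(0)\|_\infty\le1$, and we call $\rho_0$ the *margin*.

**Definition 2.** The function $\rho$ is *achievable* with leader set $S$ if, for every $x(0)$ with $\|\bar x(0)\|_\infty\le1$, some input gives $\|\bar x(t)\|_\infty\le\rho(t)$ for all $t\ge0$.

The input in this definition may depend on the whole initial state. Lower bounds on achievable margins therefore apply to every controller.

### D. Problem Statement

**Problem 1.** Given $\mathcal G$ and $1\le k\le n$, select $k$ leaders and a control law that achieve (3) with as small a margin as possible. Determine how this margin depends on $n$, $k$ and $l$.

We use the notation
$$r=\frac nk,\qquad \sigma=\sigma(n,k)=\min\Big\{r,\ \sqrt{r\ln(ek)}\Big\}.\tag{4}$$

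## III. MAIN RESULTS

### A. Leader Selection

We first show that all harmonic influences can be made of order $r$ simultaneously. The proof applies the stable lotteries of [6] and the iterated rounding of [10] to random walks, with the lotteries computed by multiplicative weights [8]. We give the argument in full.

**Lemma 1.** *For every $1\le k\le n$, a set $S$ with $|S|=k$ and $H(S)\le50r$ can be found in expected polynomial time.*

*Proof.* For a ranking $v$ of the vertices, let $A_v(S)$ be the set of vertices ranked strictly before every member of $S$. For fixed $v$, these sets are nested. Let $U$ be a nonempty finite list of rankings.

We claim that, for any integer $j\ge0$, one can find a set $S$ with $|S|\le j$ and a sublist $U'$ with $|U'|\ge3|U|/4$ such that
$$\#\{v\in U':i\in A_v(S)\}\le\frac{12|U|}{j+1}\qquad\text{for all }i.\tag{5}$$
For $j=0$, take $U'=U$. For $j\ge1$, let $\theta_i(S)$ be the fraction of $v\in U$ with $i\in A_v(S)$.

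If $j+1$ vertices are drawn independently from a distribution $q$, the first strictly precedes all the others in a given ranking with probability at most $1/(j+1)$. The method of conditional expectations therefore finds a set $S$ of at most $j$ vertices with
$$\sum_iq_i\theta_i(S)\le\frac1{j+1}.$$
Construct sets $S_1,\dots,S_M$ in this way, where $M=\lceil(j+1)\ln n\rceil$. In round $m$, take $q_i$ proportional to the weight $\prod_{m'<m}(1+\theta_i(S_{m'}))$. The total weight grows by a factor of at most $1+1/(j+1)$ per round. Since $2^\theta\le1+\theta$ on $[0,1]$,
$$2^{\sum_m\theta_i(S_m)}\le ne^{M/(j+1)}\le e^{2M/(j+1)}.$$
Hence $\sum_m\theta_i(S_m)\le3M/(j+1)$ for all $i$.

For each $v$, order the $M$ sets $A_v(S_m)$ by inclusion, and call the indices of the smallest $\lceil3M/4\rceil$ *good* for $v$. Some index $m$ is good for at least three quarters of the rankings. Let $U'$ consist of those rankings, and put $S=S_m$. If $v\in U'$ and $i\in A_v(S)$, then $i$ lies in at least $M/4$ of the sets $A_v(S_{m'})$. Double counting gives (5).

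Apply the claim for $h=1,2,\dots$ with $j=\lfloor k/2^h\rfloor$, each time to the rankings that remain, until none is left. The union of the resulting sets has at most $k$ elements. Enlarge it to a set $S$ of size $k$. For the original list,
$$\theta_i(S)\le\sum_{h\ge1}12\cdot4^{1-h}\,\frac{2^h}{k}=\frac{48}{k}.$$

Finally, let $U$ consist of the orders of first visit of $n^3$ independent walks with uniform starting points. These can be sampled in expected polynomial time. For fixed nonempty $S$ and $i\notin S$, the mean of $\theta_i(S)$ is $H_i/n$. By Hoeffding's inequality, $H_i/n\le\theta_i(S)+2/n$ holds for all such pairs $(i,S)$, except with probability at most $n2^ne^{-8n}<1/2$. In that case $H(S)\le50r$. The outcome can be checked using (1), and the procedure repeated if necessary. ∎

### B. Control Law and Performance Guarantee

Given a meeting point $x^*$, the leaders apply
$$u_i=\sum_{j\in\mathcal N_i}(x_i-x_j)-l(x_i-x^*),\qquad i\in S.\tag{6}$$
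Then $x_i(t)-x^*=e^{-lt}(x_i(0)-x^*)$ for $i\in S$. Apart from relative measurements and a clock, a leader thus needs only its initial offset from $x^*$. Section III-E removes this requirement in the noise-free case.

**Theorem 1.** *There is an absolute constant $C\ge1$ with the following property. Let $S$ be given by Lemma 1, and let*
$$0<l\le\frac1{Cr\min\{r,\delta\}}.\tag{7}$$
*If $\|\bar x(0)\|_\infty\le1$ and $|x_i(0)-x^*|\le Z$ for all $i$, then the closed loop (2), (6) satisfies, for all $t\ge0$,*
$$\|\bar x(t)\|_\infty\le C(\Delta\sigma+rlZ)e^{-lt}+Cr\ln(er)\,\bar w.\tag{8}$$
*For disturbances that are constant in time, the factor $\ln(er)$ can be omitted.*

*If $w=0$, all agents converge to $x^*$. In particular, every performance function (3) that satisfies (7) and*
$$\rho_0\ge C(\Delta\sigma+rl\delta)\tag{9}$$
*is achieved by taking $x^*$ to be the initial position of a leader.*

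The choice $l=1/(Cr\delta)$ is always allowed and gives a margin of order $\Delta\sigma$.

The proof uses three lemmas. In them, $S$ is any nonempty leader set, $H\ge H(S)$, and $b=e_i-e_j$ for an edge $(i,j)$.

**Lemma 2.** *We have $\|Kb\|_\infty\le1$ and $\|Kb\|_1\le2H$. The induced norms of $K$ satisfy*
$$\|K\|_1=\|K\|_\infty\le H\min\{2H,\delta\}.$$

*Proof.* If both endpoints are leaders, then $Kb=0$. Otherwise, merge $S$ into one vertex of potential zero. Then $\phi=Kb$ is the potential of a unit current from $i$ to $j$. Its range contains zero and has length at most one, so $\|\phi\|_\infty\le1$. Since $\phi$ is harmonic outside $S\cup\{i,j\}$,
$$|\phi_y|\le\sum_{z\in\{i,j\}\cap F}\mathbb P_y(T_z<T_S).$$
Summing over $y$ gives $\|\phi\|_1\le2H$.

For $z\in F$, the vector $Ke_z$ is the potential of a unit current from $z$ to $S$. Following a shortest path from $z$ to $S$ gives $K_{zz}\le\delta$ and
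$$K_{zz}H_z=\sum_yK_{yz}\ge\sum_{h\ge0}(K_{zz}-h)_+\ge\tfrac12K_{zz}^2.$$
Thus $K_{zz}\le2H$, and the row sum $K_{zz}H_z$ has the stated bound. ∎

The next lemma produces the square root in (4). Test functions of the kind used here are familiar from elliptic equations with measure data [2]. For related bounds on the $\ell_1$ length of electrical flows, averaged over edges, see [18].

**Lemma 3.** *Suppose that $\psi$ vanishes on $S$ and satisfies $\|\psi\|_\infty\le1$, $\|\psi\|_1\le2H$ and $\|L_F\psi\|_1\le2$. Then*
$$\|D^T\psi\|_1\le\Phi:=\min\Big\{2\Delta H,\ \sqrt{5\Delta H\ln(1+n/H)}\Big\}.$$

*Proof.* The first bound follows from $\|D^T\psi\|_1\le\Delta\|\psi\|_1$. For the second, put $\varepsilon=H/n$ and $\chi(s)=\int_0^s(|v|+\varepsilon)^{-1}dv$. Then
$$
\begin{aligned}
\sum_{(y,z)\in\mathcal E}\frac{(\psi_y-\psi_z)^2}{|\psi_y|+|\psi_z|+\varepsilon}
&\le\sum_{(y,z)\in\mathcal E}(\psi_y-\psi_z)\big(\chi(\psi_y)-\chi(\psi_z)\big)\\
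&=\sum_{y\in F}\chi(\psi_y)(L_F\psi)_y\le2\ln(1+n/H).
\end{aligned}
$$
The denominators on the left sum to at most $2\Delta H+\varepsilon\Delta n/2=5\Delta H/2$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 4.** $\displaystyle\int_0^\infty\|P_tb\|_1\,dt\le H(3+2\ln H)$.

*Proof.* We may assume that $i\in F$. Let $\theta=T_i$ on the event $T_i<T_S$, and $\theta=\infty$ otherwise. Set $P_t=0$ for $t\in[-\infty,0)$ and put $p(t)=(P_t)_{ii}$. By the spectral theorem, $p$ is nonincreasing on $[0,\infty)$. Let $Q_t$ be defined like $P_t$, with $S\cup\{i\}$ in place of $S$. The strong Markov property gives
$$P_te_j=Q_te_j+\mathbb E_j[P_{t-\theta}e_i],\qquad (P_t)_{yi}=\mathbb E_y[p(t-\theta)].\tag{10}$$
By the second identity, for $s\in[0,\infty]$,
$$\int_0^\infty\|P_te_i-P_{t-s}e_i\|_1dt\le H_i\int_0^\infty|p(t)-p(t-s)|\,dt\le2H_i\int_0^sp(t)\,dt.$$
The first identity now yields
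$$\int_0^\infty\|P_tb\|_1dt\le\int_0^\infty\|Q_te_j\|_1dt+2H_i\int_0^\infty p(t)\,\mathbb P_j(\theta>t)\,dt.\tag{11}$$

Let $J(t)=\sum_y\mathbb P_y(\theta\le t)$, so that $J(0)=1$ and $J(\infty)=H_i$. The walk enters $i$ from each neighbour at rate one, and $Q_t$ is symmetric. Hence
$$J'(t)=\sum_{z\in\mathcal N_i}\|Q_te_z\|_1\ge\|Q_te_j\|_1\ge\mathbb P_j(t<\theta<\infty).$$
The first term on the right of (11) is therefore at most $H_i$.

By (10), $1\ge\sum_y(P_t)_{yi}\ge p(t)J(t)$. Also, $\int_0^\infty p=K_{ii}$ and $K_{ii}\,\mathbb P_j(\theta=\infty)=K_{ii}-K_{ji}\le1$. The last integral in (11) is thus at most $1+\int_0^\infty J'/J=1+\ln H_i$. ∎

*Proof of Theorem 1.* We prove an explicit bound that holds for every nonempty $S$. If $H\ge H(S)$ and $2lH\min\{2H,\delta\}\le1$, then
$$\|\bar x(t)\|_\infty\le(1+6\Phi+12HlZ)e^{-lt}+H(3+2\ln H)\,\bar w.\tag{12}$$
Taking $H=50r$ then gives (8).

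By Lemma 2, $(I-lK)^{-1}$ has norm at most two on $\ell_1(F)$ and on $\ell_\infty(F)$. The vector $h=(I-lK)^{-1}\mathbf1$ satisfies $\mathbf 1\le h\le2\cdot\mathbf 1$ and $(L_F-lI)h=L_F\mathbf1\ge0$. Consequently,
$$e^{lt}P_t\mathbf1\le e^{lt}P_th\le h.$$
By symmetry, $e^{lt}P_t$ also has norm at most two on both spaces. Hence
$$M_t=(I-e^{lt}P_t)(I-lK)^{-1}$$
has norm at most six on both spaces, and it commutes with $L_F$.

First let $w=0$. Translate so that $x^*=0$, and write $f=x(0)$. The vector $z=e^{lt}x-f$ vanishes on $S$. On $F$ it satisfies
$$\dot z=-(L_F-lI)z+(lf-Lf)_F,\qquad z(0)=0.$$
Put $\psi=\int_0^te^{ls}P_sb\,ds=M_tKb$. Variation of constants gives
$$e^{lt}b^Tx(t)=b^Tf+l\psi^Tf-(D^T\psi)^TD^Tf.\tag{13}$$
We have $L_F\psi=M_tb_F$, so by Lemma 2 the vector $\psi/6$ satisfies the hypotheses of Lemma 3. The three terms in (13) are therefore bounded in magnitude by $1$, $12HlZ$ and $6\Phi$.

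A disturbance adds $\int_0^t(P_sb)^Tw(t-s)\,ds$ to $b^Tx(t)$, so Lemma 4 gives (12). If $w$ is constant, this term equals $w^T(I-P_t)Kb$, whose magnitude is at most $4H\bar w$.

For $w=0$, the leaders converge to $x^*$ and $\bar x\to0$, so all agents converge to $x^*$. If $x^*$ is the initial position of a leader, we can take $Z=\delta$, which gives (9). ∎

**Remark 1.** The proof bounds sums of absolute values of scalar coefficients. Theorem 1 therefore holds unchanged for positions in $\mathbb R^d$ with any norm, including the Euclidean norm.

### C. Optimality

The next result shows that $\sigma$ cannot be improved by another placement or another controller, even if no decay is required.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $n\ge2$ and $1\le k\le n$, some connected graph with at most $n$ vertices and degrees at most three has the following property. For every set of at most $k$ leaders, there is an initial state with $\|\bar x(0)\|_\infty=1$ from which every input gives*
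$$\sup_{t\ge0}\|\bar x(t)\|_\infty\ge c\,\sigma(n,k).$$

*Proof.* We may assume that $r$ exceeds a large absolute constant. Otherwise $\sigma$ is bounded, and a single edge suffices.

*Step 1: the graph.* Put
$$\tau=\max\Big\{72,\ \big\lfloor\min\{r,\ln(ek)\}/432\big\rfloor\Big\},\qquad J=108\tau.$$
By Erdős and Sachs [7], for every $\mathsf g\ge3$ and every even $N\ge2^{\mathsf g+1}$ there is a cubic graph with $N$ vertices and girth at least $\mathsf g$. It can be taken connected. Indeed, deleting a cycle edge in each of two components and joining the endpoints across preserves the degrees and the girth bound.

Take $\mathsf g=4J+3$. Then $2^{\mathsf g+1}\le C_1k$ for an absolute constant $C_1$. We can therefore choose such a graph $\mathcal G_0$ with
$$k\tau\le N\le k(\tau+C_1+2).$$
Its vertices are called *hubs*. Since $r$ is large, $4N\le n$. Let $m$ be the largest power of two with $4Nm^2\le n$. Then $m\ge c_1\sqrt{r/\tau}$ for an absolute constant $c_1>0$.

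Replace each edge of $\mathcal G_0$ by a *bundle*, defined as follows. Take two complete binary trees with $m$ leaves, join corresponding leaves by $m$ disjoint paths of length $m$, and attach the two roots to the two hubs by one edge each. A bundle has:

- $m^2+3m-2\le2m^2$ interior vertices;
- length $\mu=m+2\log_2m+2\ge m$;
- effective resistance $2(1+\frac12+\dots+\frac1m)+1<5$.

The resulting graph has degrees at most three and at most $4Nm^2\le n$ vertices. Fix a set $S$ of at most $k$ leaders in it.

*Step 2: a hub on which the leaders have little effect.* Stop the walk $W$ at an independent exponential time $\zeta$ of rate $\lambda$, and put $R=(\lambda I+L)^{-1}$. Then $R_{yz}$ is the expected time spent at $z$ before $\zeta$, starting from $y$.

Start the walk at the neighbour of a hub inside a bundle. Let $\beta$ be the probability of reaching the opposite hub before the adjacent hub and before $\zeta$. Let $\alpha$ be the probability of being stopped before reaching either hub. These numbers are the same for all bundles and both ends. The resistance bound gives $\alpha+\beta\ge1/5$.

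Per unit of time spent at a hub, the walk passes to each adjacent hub at rate $\beta$ and is stopped at rate $\gamma=\lambda+3\alpha$. The successive hubs, with immediate repetitions omitted, thus form a simple random walk $\xi$ on $\mathcal G_0$. It is stopped after an independent geometric number $\nu\in\{0,1,\dots\}$ of steps, with mean $3\beta/\gamma$.

This mean is continuous in $\lambda$, tends to infinity as $\lambda\to0$, and is at most three at $\lambda=1$. Choose $\lambda\in(0,1)$ so that it equals $\tau$. Then
$$\alpha\le\beta/\tau,\qquad\beta\ge1/10,\qquad1/\gamma\le10\tau/3.\tag{14}$$
From any starting point, the expected total time spent at hubs is at most $1/\gamma$. Since $R$ is symmetric and $N\ge k\tau$, some hub $a$ satisfies
$$\sum_{s\in S}R_{as}\le\frac{k}{\gamma N}\le\frac{10}3.\tag{15}$$
Let $a'$ be an adjacent hub, and let $p$ be the neighbour of $a$ in the bundle from $a$ to $a'$.

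*Step 3: the initial state.* Lift the edge $(a,a')$ to the infinite cubic tree covering $\mathcal G_0$. Let $g_0$ be the signed distance from its midpoint, positive on the side of $a'$. On the tree, the mean increment of $g_0$ in one step is $\frac13\operatorname{sgn}g_0$. Since $\mathbb P(\nu>j)=\tau\,\mathbb P(\nu=j)$,
$$\mathbb E_{a'}g_0(\xi_\nu)=\frac12+\frac{\tau v}3,\qquad\text{where } v=\mathbb E_{a'}\operatorname{sgn}g_0(\xi_\nu).$$
The walk on the tree ever reaches a given neighbour with probability $1/2$. So the probability $\theta$ of reaching $a$ from $a'$ within $\nu$ steps is at most $1/2$. Symmetry and memorylessness give $v=(1-\theta)-\theta v$, and hence $v\ge1/3$. Therefore
$$\mathbb E_{a'}g_0(\xi_\nu)-\mathbb E_ag_0(\xi_\nu)\ge2\tau/9.$$

By the girth bound, the covering map is an isometry on the vertices within distance $J$ of $\{a,a'\}$. Transfer $g_0$ to their image, and extend it to a 1-Lipschitz function $g$ on $\mathcal G_0$. For a walk from $a$ or $a'$, the final value of $g$ agrees with that of $g_0$ on the lifted walk when $\nu\le J$. The two values always differ by at most $2\nu$. Since $\mathbb E\nu^2\le3\tau^2$, each expectation changes by at most $2\mathbb E\nu^2/J\le\tau/18$. Thus
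$$\mathbb E_{a'}g(\xi_\nu)-\mathbb E_ag(\xi_\nu)\ge\tau/9.$$

Set $f=\mu g$ on the hubs, and interpolate linearly along the layers of each bundle. Then $\|D^Tf\|_\infty=1$. Put $Y=\lambda Rf$, so that $Y_y=\mathbb E_yf(W_\zeta)$. For a walk started at a hub, $|f(W_\zeta)-\mu g(\xi_\nu)|\le\mu$. Consequently,
$$Y_{a'}-Y_a\ge\mu(\tau/9-2),\qquad|Y_a-f_a|\le\mu(\tau+1).$$
Now run the walk from $p$ until it reaches a hub or is stopped. Using (14) and $\tau\ge72$, we obtain
$$Y_p-Y_a\ge\beta(Y_{a'}-Y_a)-\alpha\mu(\tau+2)\ge\beta\mu\Big(\frac\tau9-4\Big)\ge\frac{m\tau}{180}.\tag{16}$$

*Step 4: arbitrary inputs.* Suppose that $x(0)=f$ and that some input gives $\|\bar x(t)\|_\infty\le\rho_0$ for all $t$. Then $\rho_0\ge1$. There is at least one follower, and its speed is at most $3\rho_0$, so $x(t)$ grows at most linearly. Define
$$X=\lambda\int_0^\infty e^{-\lambda t}x(t)\,dt.$$
Then $\|D^TX\|_\infty\le\rho_0$, and $(\lambda I+L)X=\lambda f$ at every follower. Hence $|X_i-f_i|\le3\rho_0/\lambda$ at followers, and $|X_i-f_i|\le5\rho_0/\lambda$ at their neighbours.

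Replace each $X_i$ by the nearest point of the interval $[f_i-5\rho_0/\lambda,\ f_i+5\rho_0/\lambda]$. This leaves the follower equations unchanged. It also preserves $\|D^TX\|_\infty\le\rho_0$, because the new vector is the pointwise median of three $\rho_0$-Lipschitz functions. Now
$$U=(\lambda I+L)X-\lambda f$$
is supported on $S$, satisfies $\|U\|_\infty\le8\rho_0$, and gives $X=Y+RU$.

Row $a$ of $(\lambda I+L)R=I$ shows that $0\le R_{ps}\le4R_{as}$, so $|R_{ps}-R_{as}|\le3R_{as}$. By (15),
$$Y_p-Y_a\le\rho_0+24\rho_0\sum_{s\in S}R_{as}\le81\rho_0.$$
Together with (16), this gives $\rho_0\ge c_2\sqrt{r\tau}\ge c\,\sigma(n,k)$ for absolute constants $c_2,c>0$. ∎

**Remark 2.** Fix $\Delta\ge3$. By Theorems 1 and 2, the best margin attainable with $k$ leaders, in the worst case over graphs with at most $n$ vertices, is $\Theta(\sigma(n,k))$. It is $\Theta(\sqrt n)$ for one leader and $\Theta(n/k)$ when $k\ln(ek)\ge n$. For a fixed large $\rho_0$ and $n\to\infty$, a fraction $\Theta(1/\rho_0)$ of leaders is therefore always sufficient and sometimes necessary.

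We next consider the other two terms in (8). The estimates count the edges leaving a set of followers, as in the eigenvalue bounds of [16].

**Definition 3.** For $0<\kappa\le1$, a graph is *$\kappa$-spread* if it has two sets of at least $\kappa n$ vertices at distance at least $\kappa\delta$ from each other.

**Proposition 1.** *For every graph and every set of $k$ leaders, the following hold.*

*(a) If an input steers $(x^*+Z)\mathbf1$ asymptotically to $x^*\mathbf1$ with $\|\bar x(t)\|_\infty\le\rho_0e^{-lt}$, then $\rho_0\ge(r-1)lZ/\Delta$.*

*(b) If $w_i\equiv\bar w$ on $F$ and the positions remain bounded, then $\limsup_{t\to\infty}\|\bar x(t)\|_\infty\ge(r-1)\bar w/\Delta$.*

*(c) If the graph is $\kappa$-spread, $k\le\kappa n/2$, and (3) is achievable with $\rho_\infty\le\kappa/12$, then*
$$\rho_0\ge\frac{\kappa^3}{120\Delta}\,l\delta\min\{r,\delta\}.$$

*Proof.* In $\frac d{dt}\sum_{i\in F}x_i$, the edges between followers cancel and at most $k\Delta$ edge terms remain. Integrating gives (a), and averaging over a long time interval gives (b).

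For (c), let $A,A'$ be the two sets and $d$ their distance. Take $x(0)=f$, where $f_i$ is the distance from $i$ to $A$. The integral over $s$ of the number of edges leaving $\{f<s\}$ is at most $\Delta n/2$. We can therefore choose $s\in(0,d/3)$ and $s'\in(2d/3,d)$ such that each of $\{f<s\}$ and $\{f>s'\}$ has at most $3\Delta n/(2d)$ boundary edges.

Remove the leaders from both sets. Each then has at least $\kappa n/2$ vertices and at most $\Delta(k+3n/(2d))$ boundary edges. The difference $y$ of their mean positions satisfies
$$y(0)\ge\frac d3,\qquad|\dot y|\le\frac{10\Delta}{\kappa\min\{r,d\}}\,\rho(t).$$
Let $T=l^{-1}\ln(\rho_0/\rho_\infty)$, with $T=\infty$ if $\rho_\infty=0$. Then $|y(T)|\le2\rho_\infty\delta\le d/6$ and $\int_0^T\rho\le2\rho_0/l$. Integrating the bound on $\dot y$ and using $d\ge\kappa\delta$ proves (c). ∎

For $k\le n/2$, parts (a) and (b) show that the term $rlZ$, and the term $r\bar w$ for constant disturbances, are optimal on every graph up to a factor $O(\Delta)$ when the meeting point is prescribed. Part (c) allows a free meeting point and determines the number of leaders on individual graphs.

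**Corollary 1.** *Fix $\Delta$ and $\kappa$. There is $q_0$ with the following property. Let $\mathcal G$ be $\kappa$-spread, put $q=\rho_0/(l\delta)$, and suppose that*
$$l\delta\ge1,\qquad q_0\le q\le l^{-1/2},\qquad\rho_\infty\le\kappa/12.$$
*Then the least number of leaders with which (3) is achievable is $\Theta(nl\delta/\rho_0)$.*

*Proof.* For sufficiency, take $k=\lceil n/(\varepsilon q)\rceil$ with $\varepsilon=1/(C(\Delta+1))$. If $q_0\ge1/\varepsilon$, then $k\le n$. We have $r\le\varepsilon q$, so $l\le q^{-2}$ gives (7), and $\sigma\le r\le rl\delta$ gives (9).

For necessity, either $k>\kappa n/2$, or Proposition 1(c) gives $\min\{r,\delta\}\le120\Delta q/\kappa^3$. Since $\delta\ge1/l\ge q^2$, the minimum must equal $r$ when $q_0$ is large. In both cases $k=\Omega(n/q)$. ∎

### D. Tree Graphs

For trees, the class considered in [3], the answer has a different order.

**Proposition 2.** *Every tree has a set of $k$ leaders for which Theorem 1 holds with $\sqrt r$ in place of $\sigma$. Conversely, Theorem 2 holds for trees with $\sqrt r$ in place of $\sigma$.*

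*Proof.* Root the tree. Repeatedly choose a deepest vertex whose remaining subtree has more than $r$ vertices, make it a leader, and remove that subtree. Fewer than $k$ leaders are chosen; add arbitrary ones to reach $k$. Every component of followers has at most $r$ vertices, so $H(S)\le r$.

The vector $\psi$ in (13) is supported on one such component, and at most $\Delta r$ edges meet that component. For $\tilde\psi=\psi/6$,
$$\|D^T\tilde\psi\|_1^2\le\Delta r\,\tilde\psi^TL_F\tilde\psi\le2\Delta r.$$
Thus (12) holds with $H=r$ and $\Phi=\sqrt{2\Delta r}$.

For the converse, we may assume that $r\ge12$. Let $m$ be the largest power of two with $12m^2\le r$. A *broom* is a complete binary tree with $m$ leaves, each continued by a path of $m$ further vertices. It has at most $2m^2$ vertices. Take a path of $k+1$ vertices. To each, attach a new vertex that is also joined to the roots of two brooms. This tree has degrees at most three and at most $(k+1)(4m^2+2)\le n$ vertices.

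Some pair of brooms contains no leader. Let $o$ be the vertex joining them. Initialize the agents of one broom at their graph distance from $o$, those of the other at minus that distance, and all other agents at zero. Let $y$ be half the difference between corresponding positions in the two brooms. Whatever the input, $\dot y=-L_By$, where $L_B$ is the Laplacian of one broom grounded at $o$. Hence
$$\mathbf1^Ty(0)\ge m^3/2,\qquad\Big|\frac d{dt}\mathbf1^Ty\Big|=|y_{\rm root}|\le\|\bar x\|_\infty.$$

The mean hitting time of $o$ from a vertex of the broom is the sum of the subtree sizes along its path to $o$. This is at most $5m^2$. By Markov's inequality, $\mathbf1^Ty(10m^2)\le\frac12\mathbf1^Ty(0)$. Therefore $\sup_t\|\bar x(t)\|_\infty\ge m/40$, which is of order $\sqrt r$. ∎

### E. Using Relative Measurements Only

The offsets in (6) can be obtained without absolute positions or a communication channel. The method is the classical one of signalling through the plant [12]. It requires exact measurements, and we make no robustness claim for it.

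**Proposition 3.** *Let $w=0$. Suppose that the leaders know $\mathcal G$, $S$ and $l$, share a clock, and measure the relative positions of their neighbours exactly. Then the last assertion of Theorem 1 holds, with $3C$ in place of $C$ in (9), for a dynamic law in which each leader uses only its own present and past measurements.*

*Proof.* Leader $i$ measures $y_i=(Lx)_i$, so it can command any velocity $v_i$ by setting $u_i=y_i+v_i$. Let $\Lambda$ be the Schur complement of $L_F$ in $L$. It is the Laplacian of a connected weighted graph on $S$.

While all leaders rest, $y_i$ equals $(\Lambda x_S)_i$ plus a finite sum of decaying exponentials with known exponents. From any interval of rest, leader $i$ can therefore find $(\Lambda x_S)_i$ and predict the continuation of $y_i$.

Use a schedule of time slots, each beginning and ending with an interval of rest. To send a number $z$, leader $s$ displaces itself by $z\omega(t)$, where $\omega\ge0$ is a fixed nonzero smooth bump inside the slot. The other leaders rest. Leader $i$ observes a deviation $z\eta_{is}(t)$ from its prediction. Here $\eta_{is}$ is the known response to the bump, with total integral $\Lambda_{is}\int\omega$.

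If $\Lambda_{is}\ne0$, this response cannot vanish throughout the slot, since by analyticity it would then vanish at all later times. Thus $i$ recovers $z$. After finitely many relays, every leader knows $\Lambda x_S(0)$, and hence its offset from a designated leader.

The transmitted numbers are bounded in terms of $\mathcal G$. By taking the bumps and the total duration $\varepsilon$ small, we ensure that $\|\bar x\|_\infty\le2$ on $[0,\varepsilon]$ and $2e^{l\varepsilon}\le3$. At time $\varepsilon$ the leaders are back at their initial positions and switch to (6). Theorem 1 and linearity give the claim. ∎

## IV. EXAMPLES

The following three examples are analytical.

**Chains.** Make every $s$-th agent of a chain a leader, including both ends, with $s\ge2$. The gambler's ruin formula gives $H_i=s/2$ for every follower. Only $s$ edges meet each follower component, so the proof of Proposition 2 allows $\Phi=\sqrt{2s}$. For $l\le1/s^2$, (12) becomes
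$$\|\bar x(t)\|_\infty\le\big(1+6\sqrt{2s}+6slZ\big)e^{-lt}.$$
If $n\ge s^2$ and $Z\le n$, the rate $l=1/n$ is achieved with a margin independent of $n$. The uncontrolled chain converges at rate $2-2\cos(\pi/n)\le\pi^2/n^2$.

**Grids.** Consider a large grid with $N^d$ agents in a fixed dimension $d$, so that $\delta=d(N-1)$. Two opposite slabs show that it is $\kappa$-spread, with $\kappa$ depending only on $d$. Take $l=1/\delta$, $\rho_\infty\le\kappa/12$ and $q_0\le\rho_0\le\sqrt\delta$. By Corollary 1, the least number of leaders is $\Theta(N^d/\rho_0)$.

**A poor placement.** Join two equal complete binary trees by an edge between their roots, and let one tree consist entirely of leaders. Then $r=2$ and $\delta=O(\ln n)$, but $H(S)=n/2$. All followers must be moved through one edge, so the argument of Proposition 1(a) gives $\rho_0\ge nlZ/2$. With the same number of leaders placed by Lemma 1, a margin $O(1+lZ)$ suffices for every $l$ below an absolute constant.

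## V. CONCLUSIONS

We have determined, up to constants, the worst-case margin that $k$ leaders need for prescribed performance consensus of $n$ agents with bounded degree. It is $\min\{n/k,\sqrt{(n/k)\ln(ek)}\}$ on general graphs and $\sqrt{n/k}$ on trees. A linear law with efficiently selected leaders attains these orders, and no centralized controller improves them. On $\kappa$-spread graphs, including grids, the least number of leaders is determined up to constants in the range of Corollary 1.

The constants have not been optimized, and the one in Theorem 2 is very small. Open questions include decay rates beyond (7), the best margin on an arbitrary individual graph, whether the logarithm for time-varying disturbances is necessary, and agents of higher order.
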